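\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage{palatino}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\let\emptyset\varnothing
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\xc}{\textup{xc}}
\newcommand{\conv}{\textup{conv}}
\newcommand{\forb}{\textup{forb}}

\title{Forbidden vertices at constant cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Angulo, Ahmed, Dey, and Kaibel proved that the convex hull of the $n$-dimensional binary vectors outside a list $X$ has an extended formulation with $\OO(n|X|)$ inequalities. We reduce this to $2n+\OO(|X|)$: each forbidden vertex costs a constant number of inequalities, whatever the dimension. The formulation can be built in polynomial time, and the same bound holds when integral points are removed from an integral box. For almost all sets of $m\leq 2^{n/2}$ binary vectors, we also show that the extension complexity has order $n+\sqrt{nm}$, up to a factor $\sqrt{\log(nm)}$.
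\end{abstract}

\section{Introduction}

An extended formulation of a polytope $P\subseteq\RR^n$ is a system of linear equations and inequalities whose solution set projects onto $P$. Its size is its number of inequalities, and the extension complexity $\xc(P)$ is the least possible size. A box is a product of nonempty closed intervals with integral endpoints. We write $x_J$ for the restriction of a vector $x$ to a set $J$ of coordinates. Logarithms are to base 2, and all constants hidden in asymptotic notation are absolute. We study the following polytopes.

\begin{definition}
For a box $B\subseteq\RR^n$ and a set $X\subsetneq B\cap\ZZ^n$, let $\forb(B,X):=\conv((B\cap\ZZ^n)\setminus X)$.
\end{definition}

The central case is the cube $B=[0,1]^n$. It arises when an algorithm evaluates binary solutions one at a time and must not return to them, as in the integer L-shaped method \cite{LL}.

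Angulo, Ahmed, Dey, and Kaibel \cite[Theorem~12]{AADK} proved that $\xc(\forb([0,1]^n,X))=\OO(n|X|)$ for nonempty $X$, and they extended this to boxes \cite[Section~5]{AADK}. Recently, Angulo \cite{Angulo} showed that even the number of facets is linear in $n$ when $|X|$ is fixed, whereas polynomially many forbidden vertices can force superlinear extension complexity. Smaller bounds are available at two extremes. If no two points of $X$ are adjacent, then $2n+|X|$ inequalities suffice \cite{Lee}. For very large $X$, one can use the bound $\OO(2^n/n)$, which holds for every 0-1 polytope \cite{HT}. To our knowledge, $\OO(n|X|)$ has remained the best general bound in terms of $n$ and $|X|$.

Our contributions are as follows; see also Table~\ref{bounds}.

\begin{itemize}
\item In Section~\ref{boxes}, we prove $\xc(\forb(B,X))\leq 2n+\OO(|X|)$ for every box $B$ and every $X$. Up to a constant factor, the bound for pairwise nonadjacent vertices thus holds with no hypothesis at all. The gain over \cite{AADK} is a factor of order $\min\{n,|X|\}$.
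\item In Section~\ref{random}, we determine the extension complexity for almost all $X\subseteq\{0,1\}^n$ of a given cardinality $m\leq2^{n/2}$, up to a factor $\OO(\sqrt{\log(nm)})$.
\item In Section~\ref{app}, we deduce how many vertices can be forbidden before the extension complexity ceases to be linear in $n$. The threshold lies between $n$ and $n\log n$. We also treat functions that are affine outside a list of points.
\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{l|l|l}
 & Earlier bound & This work\\
\hline
Cube, any $X$ & $\OO(nm)$ \cite{AADK} & $2n+\OO(m)$ (Thm.~\ref{main})\\
Box, any $X$ & $\OO(nm)$ \cite{AADK} & $2n+\OO(m)$ (Thm.~\ref{main})\\
Cube, almost all $X$ & $2n+m$ if no two points & $\OO(n+\sqrt{nm})$ and\\
with $m\leq 2^{n/2}$ & are adjacent \cite{Lee} & $\Omega(n+\sqrt{nm/\log(nm)})$ (Thm.~\ref{typical})
\end{tabular}
\caption{Bounds on $\xc(\forb(B,X))$, where $m=|X|\geq1$.}
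\label{bounds}
\end{table}

We will need a theorem of Kulikov, Mikhailin, Mokhov, and Podolskii \cite[Theorem~1]{KMMP}. It states that if $A\in\{0,1\}^{N\times N}$ has $z=\Omega(N)$ zeros and no zero row, then over any commutative semigroup the map $x\mapsto Ax$ has a circuit of size $\OO(z)$, which can be found in deterministic polynomial time. Take the semigroup $(\{0,1\},\vee)$, and pad a given incidence matrix to a square matrix whose new entries are ones, except for a diagonal of $\Theta(N)$ zeros. This gives the form below.

\begin{lemma}[\cite{KMMP}]\label{network}
Let $C_1,\ldots,C_k$ be nonempty subsets of a finite set $M$. In polynomial time, one can construct an acyclic digraph with $\OO(k+|M|+\sum_t|M\setminus C_t|)$ nodes and arcs, having a source for each $\ell\in M$ and a sink for each $t\in\{1,\ldots,k\}$, such that there is a path from $\ell$ to $t$ if and only if $\ell\in C_t$.
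\end{lemma}

\section{Arbitrary forbidden sets}\label{boxes}

This section is devoted to our main result.

\begin{theorem}\label{main}
For every box $B\subseteq\RR^n$ and every $X\subsetneq B\cap\ZZ^n$, we have
$$\xc(\forb(B,X))\leq 2n+\OO(|X|).$$
More precisely, adding $\OO(|X|)$ variables and constraints to the $2n$ inequalities of $B$ yields an extended formulation of $\forb(B,X)$. It can be constructed in polynomial time from $B$ and the list $X$.
\end{theorem}

One of the methods in \cite{AADK} covers $\{0,1\}^n\setminus X$ by at most $n|X|$ faces of the cube that avoid $X$. A better choice of faces cannot give Theorem~\ref{main}. Indeed, let $X$ consist of the origin and the unit vectors. A face avoiding $X$ contains at most one vector with exactly two ones, so $\binom n2$ faces are needed although $|X|=n+1$.

We therefore use larger pieces. In Section~\ref{sec:pieces} we show that many pieces can share their auxiliary variables. In Section~\ref{sec:prefix} this gives a formulation whose size depends on a partition of the coordinates. In Section~\ref{sec:decomp} we decompose $X$ into sets that admit a good partition, and in Section~\ref{sec:proof} we combine their formulations.

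After translating $B$ and dropping its constant coordinates, we assume $B=[0,r_1]\times\cdots\times[0,r_n]$ with all $r_j\geq1$. Let $V:=B\cap\ZZ^n$. The two \emph{slacks} of coordinate $j$ are the functions $x_j$ and $r_j-x_j$, and $L$ is the set of all $2n$ slacks. A \emph{weight} is a vector $c\in\RR^L_+$ that is positive on at most one slack of each coordinate. We write
$$c(x):=\sum_{\ell\in L}c_\ell\,\ell(x).$$
Up to an additive constant, every linear function has this form.

\subsection{Unions of pieces}\label{sec:pieces}

\begin{definition}
A piece is a pair $(R,C)$, where $R\subseteq B$ is a box and $C$ is a set of slacks of distinct coordinates, on each of which $R$ has the same range as $B$. These coordinates form the support of the piece. If $C=\emptyset$, the piece is plain and its points are those of $R\cap\ZZ^n$. Otherwise, its points are the $y\in R\cap\ZZ^n$ such that $\ell(y)\geq1$ for some $\ell\in C$.
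\end{definition}

Let $\ell(R):=\min_{x\in R}\ell(x)$. For a weight $c$, let $\mu_c(C):=\min_{\ell\in C}c_\ell$, with $\mu_c(\emptyset):=0$. Every piece $(R,C)$ has a point $y$ with
\begin{equation}\label{piecemin}
c(y)=\sum_{\ell\in L}c_\ell\,\ell(R)+\mu_c(C).
\end{equation}
To find it, start from a vertex of $R$ that minimizes $c$. Its value is $\sum_\ell c_\ell\,\ell(R)$, which settles the plain case. Otherwise, take $\ell\in C$ with $c_\ell=\mu_c(C)$. If $c_\ell>0$, then $\ell$ vanishes at this vertex, and we raise it to 1. If $c_\ell=0$, we set the coordinate of $\ell$ so that its other slack vanishes, which costs nothing and gives $\ell\geq1$.

We arrange pieces that are not plain into groups of two kinds.

\begin{definition}
Let $(R_t,C_t)$, $t\in G$, be pieces that are not plain. They form a nested group if their supports are totally ordered by inclusion. Its cost is $|G|$ plus the cardinality of the largest support. They form a flow group over $M\subseteq L$ if $C_t\subseteq M$ for all $t\in G$. Its cost is $|G|+|M|+\sum_{t\in G}|M\setminus C_t|$.
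\end{definition}

In a nested group only the supports are nested, and the choice between the two slacks of a coordinate may vary freely from piece to piece. That this freedom is free of charge is the key point of the next result.

\begin{proposition}\label{union}
Let $(R_t,C_t)$, $t\in I$, be a nonempty finite family of pieces, and let $Y$ be the set of all their points. Suppose that the pieces that are not plain are partitioned into nested groups and flow groups of total cost $\kappa$. Then $\conv(Y)$ has an extended formulation with $\OO(n+|I|+\kappa)$ variables and constraints.
\end{proposition}
\begin{proof}
For a nested group $G$, let $M_G$ contain both slacks of each coordinate in the largest support. For a flow group $G$ over $M$, let $M_G:=M$. Introduce variables $\lambda_t\geq0$ with $\sum_{t\in I}\lambda_t=1$, and variables $z^G_\ell\geq0$ for each group $G$ and each $\ell\in M_G$. Set $z^G_\ell:=0$ for $\ell\notin M_G$. We impose
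\begin{equation}\label{capacity}
\ell(x)\geq\sum_{t\in I}\ell(R_t)\lambda_t+\sum_G z^G_\ell\qquad\forall \ell\in L.
\end{equation}
For each nested group $G$, we impose
\begin{equation}\label{hall}
\sum_{\ell\in C_t}z^G_\ell\geq\sum_{t'\in G:\ C_{t'}\subseteq C_t}\lambda_{t'}\qquad\forall t\in G.
\end{equation}
For each flow group $G$, we require a nonnegative flow in the digraph of Lemma~\ref{network}, with supply $z^G_\ell$ at source $\ell$, demand $\lambda_t$ at sink $t$, and conservation elsewhere. This system has the stated numbers of variables and constraints.

Let $y$ be a point of piece $t$. Set $x=y$ and $\lambda_t=1$. If $t$ belongs to a group $G$, choose $\ell\in C_t$ with $\ell(y)\geq1$ and set $z^G_\ell=1$. If $G$ is a flow group, also send one unit along a path from $\ell$ to $t$. Set all other variables to zero. Since $\ell(R_t)=0$ for $\ell\in C_t$, all constraints hold. Hence the projection of the system contains $\conv(Y)$.

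For the converse, fix a feasible solution and a weight $c$. We claim that every group $G$ satisfies
\begin{equation}\label{groupbound}
\sum_{\ell\in L}c_\ell z^G_\ell\geq\sum_{t\in G}\mu_c(C_t)\lambda_t.
\end{equation}
For a flow group, decompose the flow into paths. A path from $\ell$ to $t$ has $\ell\in C_t$ and thus $c_\ell\geq\mu_c(C_t)$, which gives (\ref{groupbound}).

For a nested group and $\theta>0$, let $L_\theta:=\{\ell\in L\mid c_\ell\geq\theta\}$ and $G_\theta:=\{t\in G\mid \mu_c(C_t)\geq\theta\}$. If $G_\theta\neq\emptyset$, take $t\in G_\theta$ with largest support. Each $C_{t'}$ with $t'\in G_\theta$ lies in $L_\theta$, and $L_\theta$ contains at most one slack of each coordinate. As the supports are nested, it follows that $C_{t'}\subseteq C_t\subseteq L_\theta$ for all $t'\in G_\theta$. So (\ref{hall}) gives
$$\sum_{\ell\in L_\theta}z^G_\ell\geq\sum_{t'\in G_\theta}\lambda_{t'},$$
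which also holds if $G_\theta=\emptyset$. Integrating over $\theta>0$ proves (\ref{groupbound}).

Finally, (\ref{capacity}), (\ref{groupbound}), and (\ref{piecemin}) yield
$$c(x)\geq\sum_{t\in I}\lambda_t\Big(\sum_{\ell\in L}c_\ell\,\ell(R_t)+\mu_c(C_t)\Big)\geq\min_{y\in Y}c(y).$$
Since this holds for every weight, $x\in\conv(Y)$.
\end{proof}

\subsection{A formulation from the prefix tree}\label{sec:prefix}

As in \cite[Proposition~15]{AADK}, we classify the points outside $X$ by their longest common prefix with a point of $X$. Here the prefixes grow by blocks of coordinates, and each path of the prefix tree without branching is treated as a whole.

\begin{proposition}\label{blocks}
Let $\emptyset\neq X\subsetneq V$ and $o\in V$. Let $(J_1,\ldots,J_q)$ be a partition of $\{1,\ldots,n\}$ such that each point of $X$ differs from $o$ in at most one coordinate of each $J_i$. Then $\forb(B,X)$ has an extended formulation whose number of variables and constraints is
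$$\OO\Big(|X|+\sum_{i=1}^q|J_i|\log(2i)\Big).$$
\end{proposition}
\begin{proof}
Given a box $R\subseteq B$, a nonempty set $J$ of coordinates on which $R$ has full range, and $u\in V$, let
$$R(J,u):=\{y\in R\cap\ZZ^n\mid y_J\neq u_J\}.$$
If $u_j\in\{0,r_j\}$ for all $j\in J$, this is the set of points of the piece $(R,C)$, where $C$ consists of the slacks of $J$ that vanish at $u$. Otherwise $R(J,u)$ contains all vertices of $R$, and we replace it by the plain piece $(R,\emptyset)$, which has the same convex hull. In this way we regard each $R(J,u)$ as a piece. Empty sets are omitted below.

Consider the rooted tree whose nodes at level $i\in\{0,\ldots,q\}$ are the restrictions of the points of $X$ to $J_1\cup\cdots\cup J_i$, the children of a node being its extensions. It has $|X|$ leaves. For a node $p$ at level $i-1<q$, let $R_p$ be the box of points of $B$ that extend $p$, let $S_p$ be the set of restrictions of the children of $p$ to $J_i$, and let
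$$Y_p:=\{y\in R_p\cap\ZZ^n\mid y_{J_i}\notin S_p\}.$$
Then $V\setminus X=\bigcup_pY_p$. Call $p$ branching if $|S_p|\geq2$. The branching nodes have at most $2|X|-2$ children in total. Hence the nodes with exactly one child form at most $2|X|-1$ maximal paths.

\emph{Paths.} Take such a path, with nodes at levels $a-1,\ldots,b-1$ and top node $p$, and let $w\in X$ extend $p$. The union of the sets $Y_{p'}$ along the path is $R_p(J_a\cup\cdots\cup J_b,w)$. For any $h$ with $a\leq h\leq b$, this equals
\begin{equation}\label{halves}
R_p(J_a\cup\cdots\cup J_h,w)\ \cup\ R_p(J_h\cup\cdots\cup J_b,w).
\end{equation}
We choose $h$ by means of a binary search tree, as is customary for range queries \cite{AS}. The nodes of our search tree are the positive integers, and its root is 1. For $k\geq0$, the right child of $2^k$ is $2^{k+1}$, and the left subtree of $2^{k+1}$ is the complete search tree on the integers strictly between $2^k$ and $2^{k+1}$. Counting each node as its own ancestor, an integer $i$ with $2^k<i\leq2^{k+1}$ has at most $2k+2$ ancestors. Thus every $i\geq1$ has at most $2\log(2i)$ ancestors.

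Let $h$ be the lowest common ancestor of $a$ and $b$. Then $a\leq h\leq b$, and $h$ is an ancestor of all of $a,\ldots,b$. For a fixed $h$, and leaving plain pieces aside, the first pieces in (\ref{halves}) form one nested group and the second pieces form another. Their supports only meet blocks $J_i$ such that $h$ is an ancestor of $i$. So the paths give at most $4|X|$ pieces, and their groups have total cost at most $4|X|+4\sum_i|J_i|\log(2i)$.

\emph{Branching nodes.} Let $p$ be a branching node at level $i-1$. For $j\in J_i$, let $k_j$ be the number of elements of $S_p$ that differ from $o$ in coordinate $j$, and let $Z:=\{j\in J_i\mid k_j\geq1\}$. The hypothesis on $X$ gives $1\leq|Z|\leq\sum_jk_j\leq|S_p|$. We claim that $Y_p$ is the union of the following sets:
\begin{enumerate}
\item[(i)] $R_p(J_i\setminus Z,o)$;
\item[(ii)] for each $j\in Z$, the sets $R(J_i\setminus\{j\},o)$, where $R$ is $R_p\cap\{x_j\leq o_j-1\}$ or $R_p\cap\{x_j\geq o_j+1\}$;
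\item[(iii)] for each $j\in Z$, the set of points of $Y_p$ that agree with $o$ on $J_i\setminus\{j\}$.
\end{enumerate}
These sets lie in $Y_p$: for (i) by the definition of $Z$, and for (ii) because no element of $S_p$ differs from $o$ in two coordinates. Conversely, if $y\in Y_p$ is not in (i), then within $J_i$ it differs from $o$ only on $Z$. It lies in (ii) if there are at least two such differences, and in (iii) otherwise.

The set (iii) for $j$ is obtained from a box by excluding at most $k_j+1$ values of $y_j$, so it is a union of at most $k_j+2$ plain pieces. Hence $p$ contributes $\OO(|S_p|)$ pieces. Let $M_i$ be the set of slacks of $J_i$ that vanish at $o$. The pieces (i) and (ii) that are not plain, taken over all branching nodes at level $i-1$, form a flow group over $M_i$. A piece (i) misses at most $|Z|$ elements of $M_i$, and a piece (ii) misses at most one. These groups therefore have total cost $\OO(n+|X|)$.

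Since $n\leq\sum_i|J_i|\log(2i)$, the result follows from Proposition~\ref{union}.
\end{proof}

Blocks of cardinality one always satisfy the hypothesis, so we already have $\xc(\forb(B,X))=\OO(|X|+n\log(2n))$. The rest of the section removes the logarithm.

\subsection{Decomposing the forbidden set}\label{sec:decomp}

Two points of $V$ are joined by an edge of direction $j$ if they differ by the $j$-th unit vector. We view subsets of $V$ as induced subgraphs of this graph. A \emph{staircase} with apex $v$ is a set $T\subseteq V$ containing $v$ such that moving a point of $T$ one unit towards $v$, in any coordinate where it differs from $v$, gives a point of $T$. Staircases are connected.

\begin{lemma}\label{cover}
Let $X\subsetneq V$.
\begin{enumerate}
\item[(a)] If $x\in B\setminus\forb(B,X)$, then there is a weight $c$ with $c(x)<1$ and $c(y)\geq1$ for all $y\in V\setminus X$.
\item[(b)] If $\mathcal K$ is a family of subsets of $X$ such that each staircase contained in $X$ lies in some $K\in\mathcal K$, then
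$$\forb(B,X)=B\cap\bigcap_{K\in\mathcal K}\forb(B,K).$$
\end{enumerate}
\end{lemma}
\begin{proof}
By separation, some weight satisfies $0\leq c(x)<\min_{y\in V\setminus X}c(y)$, and scaling gives (a).

In (b), the forward inclusion is clear. Let $x\in B\setminus\forb(B,X)$, take $c$ as in (a), and let $v$ be a vertex of $B$ with $c(v)=0$. Moving towards $v$ does not increase $c$, so $\{y\in V\mid c(y)<1\}$ is a staircase contained in $X$. If $K\in\mathcal K$ contains it, then $c\geq1$ on $\forb(B,K)$, and thus $x\notin\forb(B,K)$.
\end{proof}

We call a family as in (b) a \emph{cover} of $X$. The connected components of $X$ form a cover, and for the cube this case is contained in \cite[Proposition~7]{AADK}. Allowing the sets to overlap will let us break up components as well.

Let $K\subseteq V$ be nonempty. For each coordinate $j$, let $o_j$ be the $\lceil|K|/2\rceil$-th smallest of the values $w_j$, $w\in K$, counted with multiplicity. Let $s_j$ be the number of $w\in K$ with $w_j\neq o_j$, and let $e_j$ be the number of edges of direction $j$ in $K$. Note that $s_j<|K|$. Finally, let $D:=\{j\mid s_j\geq1\}$ be the set of coordinates that vary on $K$. We suppress the dependence of $o$, $s_j$, $e_j$, and $D$ on $K$.

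\begin{definition}
A nonempty set $K\subseteq V$ is robust if it is connected and $e_j\geq\sqrt{s_j}/12$ for all $j$.
\end{definition}

\begin{lemma}\label{split}
Every nonempty $X\subsetneq V$ has a cover $\mathcal K$ by robust sets with $\sum_{K\in\mathcal K}|K|\leq2|X|$. It can be found in polynomial time.
\end{lemma}
\begin{proof}
We prove the stronger bound $2m-\sqrt m$ by induction on $m:=|X|$. If $X$ is robust, take $\mathcal K=\{X\}$. If $X$ is disconnected, apply induction to its components and use the subadditivity of the square root.

Otherwise, $X$ has a coordinate $j$ with $e_j<\sqrt{s_j}/12$. Let $X_1$ be the larger of $\{w\in X\mid w_j<o_j\}$ and $\{w\in X\mid w_j>o_j\}$, and let $X_2:=X\setminus X_1$. With $a:=|X_1|$ and $b:=|X_2|$, the choice of $o_j$ gives $0<s_j/2\leq a\leq b$. Hence $e_j<\sqrt{2a}/12<\sqrt a/8$.

For $i=1,2$, let $X_i^+$ be the set of points that can be reached from $X_i$ inside $X$ along zero or more edges of direction $j$. Then $|X_i|\leq|X_i^+|\leq|X_i|+e_j<m$. Let $T\subseteq X$ be a staircase with apex $v\in X_i$. From any point of $T$ we can move inside $T$ in direction $j$ until coordinate $j$ equals $v_j$, and we are then in $X_i$. So $T\subseteq X_i^+$.

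It follows that the covers of $X_1^+$ and $X_2^+$ given by induction together form a cover of $X$. The sum of the cardinalities of its sets is at most
$$2(m+2e_j)-\sqrt a-\sqrt b\ \leq\ 2m-\Big(\frac{\sqrt a}{2}+\sqrt b\Big)\ \leq\ 2m-\sqrt m,$$
since $(\sqrt a/2+\sqrt b)^2\geq b+\sqrt{ab}\geq m$. The recursion has at most $2|X|$ leaves and every other call has at least two subcalls, so it takes polynomial time.
\end{proof}

Robust sets are precisely what is needed to make Proposition~\ref{blocks} give a linear bound.

\begin{lemma}\label{coloring}
If $K$ is robust, then $D$ has a partition $(J_1,\ldots,J_q)$ such that each point of $K$ differs from $o$ in at most one coordinate of each $J_i$, and $\sum_i|J_i|\log(2i)=\OO(|K|)$. It can be found in polynomial time.
\end{lemma}
\begin{proof}
Let $w\in K$ and let $s$ be an integer with $1\leq s<|K|$. We first show that at most $s$ coordinates $j$ satisfy both $w_j\neq o_j$ and $s_j\leq s$. Since $K$ is connected, $w$ lies in a subtree of $K$ with $s+1$ points and $s$ edges. If $w_j\neq o_j$ and none of these edges has direction $j$, then all $s+1$ points differ from $o$ in coordinate $j$, so $s_j>s$. This proves the assertion.

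Say that two coordinates conflict if some point of $K$ differs from $o$ in both. Process $D$ in nondecreasing order of $s_j$, and put each $j$ into the first block that contains no coordinate conflicting with it. Exactly $s_j$ points differ from $o$ in coordinate $j$. By the assertion above, each of them differs from $o$ in at most $s_j-1$ earlier coordinates. Hence $j$ is put into a block $J_i$ with $i\leq s_j(s_j-1)+1\leq s_j^2$. Writing $D_k:=\{j\mid 2^k\leq s_j<2^{k+1}\}$, we obtain
\begin{equation}\label{logsum}
\sum_i|J_i|\log(2i)\leq\sum_{k\geq0}(2k+3)|D_k|.
\end{equation}

Next we show that
\begin{equation}\label{edges}
\sum_{j\in D_k}e_j\leq(k+1)|K|,
\end{equation}
by adapting the usual count of the edges in a subgraph of the cube. Start with the partition of $K$ into a single part. For each $j\in D_k$ in turn, split every part into classes according to the value of coordinate $j$. When $j$ is processed, both ends of each edge of direction $j$ are still in the same part. In each part choose a largest class, say with value $\alpha$, and charge each edge of direction $j$ to the end whose $j$-th coordinate is farther from $\alpha$.

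A point is charged at most once in this step, and only if its class is not the chosen one. Its class then contains at most half of the part. It also has at most $s_j<2^{k+1}$ points, since it is no larger than the chosen class and one of the two classes has a value other than $o_j$. Thus the part containing a given point has fewer than $2^{k+1}$ points after the first charge, and shrinks by a factor of at least two at each further charge. So each point is charged at most $k+1$ times, which proves (\ref{edges}).

As $K$ is robust, $e_j\geq2^{k/2}/12$ for $j\in D_k$. By (\ref{edges}), we get $|D_k|\leq12(k+1)2^{-k/2}|K|$. The series $\sum_k(2k+3)(k+1)2^{-k/2}$ converges, so (\ref{logsum}) is $\OO(|K|)$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}\label{sec:proof}

We may assume $X\neq\emptyset$. By Lemmas~\ref{cover} and~\ref{split}, it is enough to prove the following for a robust set $K\subsetneq V$: given $x\in B$, the condition $x\in\forb(B,K)$ can be expressed with $\OO(|K|)$ additional variables and constraints. To avoid any dependence on $n$, we merge all coordinates outside $D$ into one.

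If $K$ contains no vertex of $B$, then $\forb(B,K)=B$ and no constraint is needed. Otherwise, $o_j\in\{0,r_j\}$ for all $j\notin D$. For such $j$, let $\ell_j$ be the slack of $j$ that vanishes at $o$, and let $\delta(x):=\sum_{j\notin D}\ell_j(x)$. Define
$$B':=\Big(\prod_{j\in D}[0,r_j]\Big)\times[0,1],\qquad K':=\{(w_D,0)\mid w\in K\}.$$
We claim
\begin{equation}\label{reduce}
\forb(B,K)=\{x\in B\mid \exists\,\tau\leq\delta(x):\ (x_D,\tau)\in\forb(B',K')\}.
\end{equation}

For $y\in V\setminus K$, take $\tau=\min\{1,\delta(y)\}$. If $\tau=0$, then $y$ agrees with $o$ outside $D$, so $(y_D,0)\notin K'$. Thus $(y_D,\tau)$ is always an integral point of $B'$ outside $K'$, and the forward inclusion follows by convexity.

Now let $x\in B\setminus\forb(B,K)$. Take a weight $c$ as in Lemma~\ref{cover}(a) for $K$, and a vertex $v$ of $B$ with $c(v)=0$. Then $v\in K$. For $j\notin D$, the neighbor of $v$ in direction $j$ is not in $K$, and the value of $c$ at it is $c_{\ell_j}$. So $c_{\ell_j}\geq1$, and the other slack of $j$ has weight zero. Let $c'$ be the sum of the terms of $c$ that belong to coordinates in $D$. Then
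$$c'(x_D)+\delta(x)\leq c(x)<1.$$
On the other hand, $c'(y')+\tau\geq1$ holds at every integral point $(y',\tau)$ of $B'$ outside $K'$. This is clear if $\tau=1$. If $\tau=0$, extending $y'$ by the values $o_j$, $j\notin D$, gives a point $y\in V\setminus K$, and $c'(y')=c(y)\geq1$. Hence no $\tau\leq\delta(x)$ satisfies $(x_D,\tau)\in\forb(B',K')$, which proves (\ref{reduce}).

Finally, apply Proposition~\ref{blocks} to $B'$, $K'$, and the point $(o_D,0)$. Use the partition of Lemma~\ref{coloring}, with the new coordinate added to $J_1$ (or forming $J_1$, if $D=\emptyset$). This describes $\forb(B',K')$ with $\OO(|K|)$ variables and constraints, and (\ref{reduce}) adds one inequality. Every step of the construction takes polynomial time. \qed

\medskip

The proof relies on the product structure of $B$. It does not improve the bound $n|X|(\xc(P)+1)$ of \cite[Propositions~15 and~17]{AADK} for removing vertices from a general 0-1 polytope $P$.

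\section{Random forbidden sets}\label{random}

From now on $B=[0,1]^n$ with $n\geq3$, and we abbreviate $\forb(B,X)$ to $\forb(X)$. For a typical set $X$ with many more than $n$ points, the formulation can be compressed further, and we can tell almost exactly by how much.

\begin{theorem}\label{typical}
There are constants $\gamma,\Gamma>0$ with the following property. If $1\leq m\leq2^{n/2}$ and $X$ is a uniformly random subset of $\{0,1\}^n$ with $m$ elements, then with probability $1-2^{-\Omega(n)}$,
$$\gamma\left(n+\sqrt{\frac{nm}{\log(nm)}}\right)\leq\xc(\forb(X))\leq\Gamma\left(n+\sqrt{nm}\right).$$
\end{theorem}

Both bounds use the no-good inequalities $\eta_v(x)\geq0$, where for $v\in\{0,1\}^n$,
$$\eta_v(x):=\sum_{j:\,v_j=0}x_j+\sum_{j:\,v_j=1}(1-x_j)-1.$$
For binary $y$ we have $\eta_v(y)=\|y-v\|_1-1$. Moreover, $\forb(\{v\})=\{x\in B\mid\eta_v(x)\geq0\}$, which is the case $D=\emptyset$ of (\ref{reduce}).

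\subsection{Upper bound}

Hrube\v{s} and Talebanfard \cite{HT} separate any subset of $\{0,1\}^n$ from its complement with $\OO(2^{n/2})$ inequalities by splitting the coordinates into two halves. Related savings for polytopes of low dimension appear in \cite{Shitov,KSZ}. The next lemma applies the idea of \cite{HT} to a short prefix, and records only one coordinate outside this prefix.

\begin{lemma}\label{grid}
Let $k$ be an integer with $\log n\leq k\leq n$, and let $X\subsetneq\{0,1\}^n$ be a set of which no two points agree on the first $k$ coordinates. Then there is a polyhedron that contains $\forb(X)$, satisfies $\eta_v\geq0$ for all $v\in X$, and has an extended formulation of size $\OO(\sqrt{n2^k})$.
\end{lemma}
\begin{proof}
Let $Y:=\{0,1\}^n\setminus X$. We will find $N=\OO(\sqrt{n2^k})$ nonnegative functions $g_1,\ldots,g_N$ on $Y$ and coefficients $\beta_{vi}\geq0$ such that $\eta_v=\sum_i\beta_{vi}g_i$ on $Y$ for all $v\in X$. The polyhedron
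$$\Big\{x\in\RR^n\ \Big|\ \exists\,z\in\RR^N_+:\ \eta_v(x)=\sum_i\beta_{vi}z_i\ \ \forall v\in X\Big\}$$
then has the required properties.

Let $k_2:=\lfloor(k-\log n)/2\rfloor$ and $k_1:=k-k_2$. Write $y=(y^1,y^2,y^3)$, with parts of lengths $k_1$, $k_2$, and $n-k$. We give each $y\in Y$ a label $\sigma(y)$. If some $w\in X$ begins with $(y^1,y^2)$, let $j(y)>k$ be the first coordinate where $y$ differs from $w$, and let $\sigma(y):=(j(y),y_{j(y)})$. Otherwise, let $j(y):=0$ and $\sigma(y):=*$. There are at most $2n+1$ labels.

Let $\chi(a,b,\sigma):=1$ if some $w\in X$ begins with $(a,b)$ and $\sigma$ is either $*$ or of the form $(j,w_j)$. Let $\chi(a,b,\sigma):=0$ otherwise. By construction, $\chi(y^1,y^2,\sigma(y))=0$ for all $y\in Y$. For $v=(a,b,v^3)\in X$ and $y\in Y$, checking the two kinds of label gives
$$\|y^3-v^3\|_1-1=\sum_{j>k,\ j\neq j(y)}|y_j-v_j|-\chi(a,b,\sigma(y)).$$
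Therefore
\begin{align*}
\eta_v(y)={}&\big[\|y^1-a\|_1-\chi(a,y^2,\sigma(y))\big]\\
&+\big[\|y^2-b\|_1+\chi(a,y^2,\sigma(y))-\chi(a,b,\sigma(y))\big]+\sum_{j>k,\ j\neq j(y)}|y_j-v_j|.
\end{align*}

The first bracket is zero if $y^1=a$ and nonnegative otherwise. It depends on $v$ only through $a$, so it is one of $2^{k_1}$ nonnegative functions of $y$. The second bracket is zero if $y^2=b$ and nonnegative otherwise. It depends on $y$ only through $(y^2,\sigma(y))$, so it is a nonnegative combination of the indicator functions of the at most $(2n+1)2^{k_2}$ values of this pair. The last term is a sum of indicator functions of events of the form ``$y_j=\varepsilon$ and $j\neq j(y)$'' with $\varepsilon\in\{0,1\}$, and there are at most $2n$ of these. Altogether, $N\leq2^{k_1}+(2n+1)2^{k_2}+2n=\OO(\sqrt{n2^k})$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{typical}]
By Theorem~\ref{main}, we may assume $m\geq n$. Let $X^\circ$ be the set of points of $X$ that have a neighbor in $X$. Together with the singletons of $X$ it forms a cover, so Lemma~\ref{cover} gives
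$$\forb(X)=\{x\in\forb(X^\circ)\mid\eta_v(x)\geq0\ \ \forall v\in X\}.$$
We have $\EE|X^\circ|\leq nm^2/2^n$. By Markov's inequality, $|X^\circ|\leq\sqrt{nm}$ except with probability at most $\sqrt n\,2^{-n/4}$. In that case, Theorem~\ref{main} describes $\forb(X^\circ)$ with $\OO(\sqrt{nm})$ inequalities. It remains to enforce the no-good inequalities without cutting off any point of $\forb(X)$.

A $k$-cell is the set of binary vectors with prescribed first $k$ coordinates. We proceed in stages $k=\lceil\log m\rceil,\lceil\log m\rceil-1,\ldots,\lceil\log n\rceil$. At stage $k$, we take two of the remaining points of $X$ out of each $k$-cell, or all of them if there are fewer. The points taken at stage $k$ split into two sets to which Lemma~\ref{grid} applies. The resulting polyhedra contain $\forb(X)$, and their formulations have total size $\sum_k\OO(\sqrt{n2^k})=\OO(\sqrt{nm})$. For each point $v$ left at the end, we write down $\eta_v\geq0$. We show that, with high probability, fewer than $4n$ points are left.

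Suppose first that each binary vector belongs to $X$ independently with probability $m/2^n$. For a $k$-cell, let $A$ and $A'=\max\{A-2,0\}$ be its numbers of remaining points just before and just after stage $k$. These numbers are independent for distinct $k$-cells. We claim $\EE2^A\leq4$ and $\EE2^{A'}\leq2$. Since $2^{A'}-1\leq(2^A-1)/4$, the first inequality implies the second. At the first stage, $A$ is binomial with mean at most 1, so $\EE2^A\leq e<4$. At any later stage, $A$ is the sum of two independent variables $A'$ from the preceding stage, so $\EE2^A\leq4$ by induction.

At the last stage there are at most $2n$ cells. Hence the number $Z$ of points left satisfies $\EE2^Z\leq2^{2n}$, and $Z\geq4n$ has probability at most $2^{-2n}$. Now $m$ is a most likely value of $|X|$, so $|X|=m$ has probability at least $1/(2^n+1)$. Conditioning on this event gives the uniform distribution on sets of $m$ elements, under which $Z\geq4n$ has probability at most $(2^n+1)2^{-2n}$.
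\end{proof}

\subsection{Lower bound}

We follow the counting argument of Rothvo{\ss} \cite{Rothvoss}. Applying it to the no-good inequalities alone keeps all numbers small, so that the estimate remains useful when $m$ is close to $n$.

\begin{lemma}\label{count}
For every integer $s\geq n$, at most $2^{\OO(s^2\log s)}$ nonempty sets $X\subsetneq\{0,1\}^n$ satisfy $\xc(\forb(X))\leq s$.
\end{lemma}
\begin{proof}
Fix such a set $X$, and let $Y:=\{0,1\}^n\setminus X$, $\rho:=s+1$, and $d:=n+1+\rho$. By Farkas' lemma, on an extended formulation of size at most $s$, each $\eta_v$ with $v\in X$ is a nonnegative combination of the slacks of its inequalities and the constant 1; see \cite{Yannakakis}. Hence there are $U_v,W_y\in\RR^\rho_+$ with $\eta_v(y)=U_v^\top W_y$ for all $v\in X$ and $y\in Y$. Rescale each of the $\rho$ components so that its maximum over the vectors $W_y$ is 1. If a component vanishes in all $W_y$, set it to zero in all $U_v$ instead. Then $W_y\in[0,1]^\rho$ and $U_v\in[0,n]^\rho$.

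The pairs $(\eta_v,U_v)$, $v\in X$, lie in a vector space of dimension $d$. Choose $I\subseteq X$ such that the pairs indexed by $I$ form a basis of their span of maximum volume. By Cramer's rule, every pair is a combination of these at most $d$ pairs with coefficients in $[-1,1]$. For $v\in I$, obtain $\widetilde U_v$ by rounding the entries of $U_v$ down to multiples of $1/(4d\rho)$. We claim that a binary vector $y$ belongs to $Y$ if and only if
\begin{equation}\label{test}
\exists\,W\in[0,1]^\rho:\quad|\eta_v(y)-\widetilde U_v^\top W|\leq\frac1{4d}\quad\forall v\in I.
\end{equation}
If $y\in Y$, take $W=W_y$. Conversely, (\ref{test}) implies $|\eta_v(y)-U_v^\top W|\leq1/(2d)$ for $v\in I$, and hence $|\eta_v(y)-U_v^\top W|\leq1/2$ for all $v\in X$. Thus $\eta_v(y)\geq-1/2$ for all $v\in X$. Since $\eta_y(y)=-1$, we conclude $y\notin X$.

So $X$ is determined by the pairs $(v,\widetilde U_v)$, $v\in I$. Listing exactly $d$ such pairs, with repetition, shows that there are at most $\left(2^n(4d\rho n+1)^\rho\right)^d=2^{\OO(s^2\log s)}$ possibilities.
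\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{typical}]
A hyperplane contains at most half of the binary vectors, and $m<2^{n-1}$. So $\forb(X)$ is full-dimensional and $\xc(\forb(X))>n$. Let $s:=\lfloor\varepsilon\sqrt{nm/\log(nm)}\rfloor$ for a small constant $\varepsilon>0$. It suffices to show $\xc(\forb(X))>s$ with high probability, and we may assume $s\geq n$. Since $s^2\log s\leq\varepsilon^2nm$, Lemma~\ref{count} shows that at most $2^{nm/4}$ sets fail if $\varepsilon$ is small enough. The total number of sets is $\binom{2^n}{m}\geq(2^n/m)^m\geq2^{nm/2}$, so the probability of failure is at most $2^{-nm/4}$.
\end{proof}

\section{Applications}\label{app}

\subsection{Formulations of linear size}

For $m\leq2^{n/2}$, let $\xi(n,m)$ be the maximum of $\xc(\forb(X))$ over all $X\subseteq\{0,1\}^n$ with $|X|=m$. As recalled in the introduction, $\xi(n,m)$ was known to be linear in $n$ for fixed $m$, and superlinear for some $m$ polynomial in $n$ \cite{AADK,Angulo}. We can now locate the transition up to a logarithmic factor.

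\begin{corollary}
Let $m=m(n)\leq2^{n/2}$. If $m=\OO(n)$, then $\xi(n,m)=\Theta(n)$. If $m/(n\log n)\to\infty$, then $\xi(n,m)/n\to\infty$.
\end{corollary}
\begin{proof}
The first statement follows from Theorem~\ref{main} and the full-dimensionality of $\forb(X)$. In the second case $m/(n\log(nm))\to\infty$, and we apply the lower bound of Theorem~\ref{typical}.
\end{proof}

Thus Theorem~\ref{main} has the optimal order for $|X|=\OO(n)$. For larger $m$, we have not determined the order of $\xi(n,m)$. Our results place it between $\Omega(n+\sqrt{nm/\log(nm)})$ and $\OO(m)$.

\subsection{Functions with few exceptional values}

In the setting of the integer L-shaped method \cite{LL}, one may know the exact value of a function at the points evaluated so far and only a common lower bound elsewhere. The convex hull of this information also has a formulation of linear size.

\begin{corollary}
Let $f:\{0,1\}^n\to\RR$ agree with an affine function $g$ outside a set $X\subsetneq\{0,1\}^n$. Then $\conv\{(y,f(y))\mid y\in\{0,1\}^n\}$ has extension complexity $\OO(n+|X|)$.
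\end{corollary}
\begin{proof}
This polytope is the convex hull of $\{(x,g(x))\mid x\in\forb(X)\}$ and $|X|$ single points. By disjunctive programming \cite{Balas}, the convex hull of nonempty polytopes $P_1,\ldots,P_k$ has extension complexity at most $\sum_i(\xc(P_i)+1)$. Now apply Theorem~\ref{main}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AS} N.~Alon and B.~Schieber, \emph{Optimal preprocessing for answering on-line product queries}, Technical report, Tel Aviv University, 1987.

\bibitem{Angulo} G.~Angulo, \emph{Polyhedral bounds for forbidden-vertices sets and no-good cut relaxations}, preprint, Optimization Online, July 2026.

\bibitem{AADK} G.~Angulo, S.~Ahmed, S.~S.~Dey, and V.~Kaibel, \emph{Forbidden vertices}, Math. Oper. Res. \textbf{40} (2015), 350--360. Statements are numbered as in arXiv:1309.2545.

\bibitem{Balas} E.~Balas, \emph{Disjunctive programming: properties of the convex hull of feasible points}, Discrete Appl. Math. \textbf{89} (1998), 3--44.

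\bibitem{HT} P.~Hrube\v{s} and N.~Talebanfard, \emph{On the extension complexity of polytopes separating subsets of the Boolean cube}, Discrete Comput. Geom. \textbf{70} (2023), 268--278.

\bibitem{KMMP} A.~S.~Kulikov, I.~Mikhailin, A.~Mokhov, and V.~Podolskii, \emph{Complexity of linear operators}, Proceedings of ISAAC 2019; arXiv:1812.11772.

\bibitem{KSZ} M.~Kwan, L.~Sauermann, and Y.~Zhao, \emph{Extension complexity of low-dimensional polytopes}, arXiv:2006.08836.

\bibitem{LL} G.~Laporte and F.~V.~Louveaux, \emph{The integer L-shaped method for stochastic integer programs with complete recourse}, Oper. Res. Lett. \textbf{13} (1993), 133--142.

\bibitem{Lee} J.~Lee, \emph{Cropped cubes}, J. Comb. Optim. \textbf{7} (2003), 169--178.

\bibitem{Rothvoss} T.~Rothvo{\ss}, \emph{Some 0/1 polytopes need exponential size extended formulations}, Math. Program. \textbf{142} (2013), 255--268.

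\bibitem{Shitov} Y.~Shitov, \emph{Sublinear extensions of polygons}, arXiv:1412.0728.

\bibitem{Yannakakis} M.~Yannakakis, \emph{Expressing combinatorial optimization problems by linear programs}, J. Comput. System Sci. \textbf{43} (1991), 441--466.

\end{thebibliography}

\end{document}
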